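# Low Rank Gaussian Gram Hafnians Are Governed by the Ground State of a Dilogarithmic Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second and fourth moments of a Gaussian Gram hafnian are known exactly, but at low rank they are carried by exponentially rare matrices. We determine the typical value instead. Let $H=\operatorname{haf}(X^{\mathsf T}X)$ for a standard complex Gaussian matrix $X\in\mathbb C^{k\times 2n}$, and let $k\le cn$ for a small absolute constant $c$. We prove that $\log(|H|^2/\mathbb E|H|^2)+2\gamma n$, where $\gamma$ is Euler's constant, is within Wasserstein distance $O(n^{1/3}k^{2/3}\log(n/k))$ of $\sqrt{2n}$ times the maximum of the Gaussian field on $S^{k-1}$ with covariance $\operatorname{Li}_2((u\cdot v)^2)$. For fixed $k\ge2$ this gives a limit law that is not normal. If $k\to\infty$ and $k=o(n)$, the logarithm equals $-2\gamma n+(\kappa+o(1))\sqrt{2nk}$ in probability, where $\kappa\approx2.60$ is an explicit spin glass ground state energy. The comparison also holds for blocks of Haar unitaries with any number $m\ge2n$ of modes, with $(2n/m)(u\cdot v)^2$ subtracted from the covariance. The main step bounds the cancellation in the complex auxiliary field integral.

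---

In Gaussian boson sampling with $k$ equally squeezed inputs, a collision free pattern of $2n$ photons has weight proportional to the squared modulus of the hafnian of a Gram matrix of rank at most $k$ [1]. Hardness arguments compare this weight with its mean, usually through the ratio $\mathcal R_{k,n}=(\mathbb E|H|^2)^2/\mathbb E|H|^4$. A small ratio shows that large weights occur, but it does not locate the bulk of the distribution. We ask how large the hafnian of a typical matrix is when there are many photons per squeezed mode.

Ehrenberg *et al.* computed $\mathbb E|H|^2$ and found a transition in $\mathcal R_{k,n}$ [2]. Zhao [3] and, independently, Shou *et al.* [4] evaluated the ratio for all $k$ with an auxiliary Gaussian field and placed the transition at $k\asymp n^2/\log n$. Finite Haar moments are treated in Ref. [5]. Zhao later proved a small ball bound for $k\ge4n$, together with an exponential negative result for an angular factor when $2\le k\le n/3$ [6]. At rank one the hafnian is a product of independent variables. At rank two it is, up to a constant, the middle coefficient of a product of independent complex linear factors; see Refs. [7, 8] for limit theorems when the factors are real. To our knowledge, neither the limit law at fixed $k\ge2$ nor the term of order $\sqrt{nk}$ below has been identified before.

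We treat Gaussian and Haar matrices together. For $2n\le m<\infty$, let $Y=(y_1,\dots,y_{2n})$ be $\sqrt m$ times a $k\times2n$ block of a Haar unitary of size $m$. For $m=\infty$, let $Y$ have independent standard circular complex Gaussian entries. Put $\nu=2n/m\in[0,1]$, $P_{k,n}=\prod_{j=0}^{n-1}(k+2j)$, and

$$
H=\operatorname{haf}(Y^{\mathsf T}Y),\qquad M_1=(2n-1)!!\,P_{k,n},\qquad L=\log\frac{|H|^2}{M_1}. \tag{1}
$$

For $m=\infty$, $M_1=\mathbb E|H|^2$ [2, 3]. For finite $m$ it serves only as a normalization. Let $G$ be the centered Gaussian field on the real unit sphere $S^{k-1}$ with $\mathbb E\,G(u)G(v)=\xi_\nu(u\cdot v)$, where

$$
\xi_\nu(q)=\operatorname{Li}_2(q^2)-\nu q^2=(1-\nu)q^2+\sum_{j\ge2}\frac{q^{2j}}{j^2}. \tag{2}
$$

This is a mixed spherical spin glass. Write $\mathcal M_{k,\nu}=\max_uG(u)$.

*Ground state theorem.* There are absolute constants $c,C>0$ with the following property. Whenever $1\le k\le cn$ and $2n\le m\le\infty$, the variables $L$ and $\mathcal M_{k,\nu}$ can be coupled so that

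$$
\boxed{\ \mathbb E\left|L+2\gamma n-\sqrt{2n}\,\mathcal M_{k,\nu}\right|\le C\,n^{1/3}k^{2/3}\log\frac{2n}{k}.\ } \tag{3}
$$

The right side is $o(\sqrt{nk})$ throughout the range $k=o(n)$. No hiding hypothesis is used, and $m=2n$ is allowed.

*Proof mechanism.* Integrating out the radius in the auxiliary field identity of Refs. [3, 4] gives

$$
H=P_{k,n}\int\Pi_Y\,d\sigma,\qquad \Pi_Y(u)=\prod_i u^{\mathsf T}y_i, \tag{4}
$$

where $\sigma$ is the uniform probability measure on $S^{k-1}$. Moment calculations average over $Y$ first. We keep $Y$ fixed and read Eq. (4) as a partition function with a complex weight. Cancellation can be complete: if every column equals $e_1+\mathrm ie_2$, then $H=0$. Our main estimate shows that for random $Y$, under the hypotheses of the theorem, the integral is close to its largest integrand on the logarithmic scale:

$$
0\le\mathbb E\log\frac{\max_u|\Pi_Y(u)|^2}{\left|\int\Pi_Y\,d\sigma\right|^2}\le C\,n^{1/3}k^{2/3}\log\frac{2n}{k}. \tag{5}
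$$

To prove it, we reserve a small fraction of the columns. By a logarithmic inequality that Barvinok used for permanent estimators [9], these columns detect the low degree spherical harmonics of the product over the other columns, at a cost of at most $\gamma$ per column. To leading order they would have cost $\gamma$ each in the maximum as well. It remains to show that the low degree harmonics carry a fixed share of the norm. We do this by moving $u$ slightly into the complex sphere, where high degree harmonics grow quickly but the random product does not.

Once Eq. (5) is known, the problem is to maximize the real random function $\sum_i\log|u^{\mathsf T}y_i|^2$. We replace it by a Gaussian field using Lindeberg's method, in the spirit of Refs. [10, 11]. The dilogarithm is the covariance of the logarithms of two correlated Gaussian intensities. Unitarity removes a fraction $\nu$ of its quadratic term. Supplemental Material gives the complete proof.

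*Two regimes.* Let $n\to\infty$ with $2n/m\to\nu\in[0,1]$. If $k$ is fixed, then

$$
\frac{L+2\gamma n}{\sqrt{2n}}\ \xrightarrow{\ d\ }\ \mathcal M_{k,\nu}. \tag{6}
$$

The limit is normal if and only if $k=1$. If instead $k\to\infty$ and $k=o(n)$, then

$$
\frac{L+2\gamma n}{\sqrt{2nk}}\longrightarrow\kappa(\nu)\quad\text{in mean}, \tag{7}
$$

where

$$
\kappa(\nu)=\inf_\phi\frac12\int_0^1\Big(\xi_\nu''\phi+\frac1\phi\Big)dq. \tag{8}
$$

The infimum runs over continuous, nonnegative, nonincreasing, concave functions on $[0,1]$. For $0\le\nu\le1/2$, which covers the Gaussian model and every $m\ge4n$, it has the closed form

$$
\kappa(\nu)=\int_0^1\left[\frac4{1-q^2}+\frac{2\log(1-q^2)}{q^2}-2\nu\right]^{1/2}dq. \tag{9}
$$

In this range the optimal $\phi$ is strictly concave, which in spin glass terminology is full replica symmetry breaking. Numerical quadrature gives $\kappa(0)\approx2.60$.

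The typical weight is therefore $e^{-2\gamma n+o(n)}M_1$, with $e^{-2\gamma}\approx0.315$. We can also compute how often the weight comes near its mean. In the Gaussian model, if $k=o(n)$ and $\log\vartheta_n=o(n)$, then

$$
\mathbb P\big(|H|^2\ge\vartheta_nM_1\big)=\Big(\min_{0\le p\le1}\Gamma(1+p)\Big)^{2n+o(n)}. \tag{10}
$$

This is about $0.784^n$. The Paley and Zygmund inequality gives only $4^{-n+o(n)}$ here, by the exact ratio of Refs. [3, 4]. Equation (10) and the Gaussian leading term $-2\gamma n$ have short proofs. The finer statements (6) and (7) need Eq. (5).

The theorem also gives a logarithmic counterpart of the linear cross entropy reference value. Conditional on $2n$ photons, a given collision free pattern has probability $(2n)!\,m^{-2n}e^{L}$ [1]. The uniform sampler on such patterns thus has Haar averaged cross entropy $\log[m^{2n}/(2n)!]-\mathbb EL$, which Eq. (3) evaluates up to $o(\sqrt{nk})$ when $k=o(n)$.

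We have found the typical size of Gram hafnians to order $\sqrt{nk}$ at every sublinear rank, for both Gaussian and Haar matrices. If $k/2n$ tends to a small constant $\eta>0$, Eq. (3) still gives $\mathbb EL/2n=-\gamma+\kappa(\nu)\sqrt\eta+O(\eta^{2/3}\log(1/\eta))+o(1)$. We do not determine the exact exponent at fixed $\eta$.

## End Matter

**Appendix A: The ground state constant.** Write

$$
G=\sqrt{1-\nu}\,G_1+\sum_{j\ge2}G_j/j,
$$

where the $G_j$ are independent Gaussian fields with covariance $(u\cdot v)^{2j}$. Let $G_{>J}$ be the part with $j>J$. Since $1-(u\cdot v)^{2j}\le\min(1,j|u-v|^2)$, the increments of $G$ have variance at most $C|u-v|$. Those of $G_{>J}$ have variance at most $C\min(|u-v|,1/J)$. The sphere is covered by $(3/\delta)^k$ caps of radius $\delta$. Dudley's entropy bound [14] therefore gives continuous versions and, for $\delta\le1/2$ and $J\ge2$,

$$
\mathbb E\sup_{|u-v|\le\delta}|G(u)-G(v)|\le C\sqrt{k\delta\log(1/\delta)},\qquad \mathbb E\max G_{>J}\le C\sqrt{\frac{k\log J}{J}}. \tag{11}
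$$

It also gives $\mathbb E\max|G_1|\le C\sqrt k$, so

$$
\mathbb E|\mathcal M_{k,\nu}-\mathcal M_{k,\nu'}|\le C\sqrt{k|\nu-\nu'|}.
$$

We may thus replace $2n/m$ by its limit when using Eq. (3). This proves Eq. (6).

Let $\mathcal K(\xi)$ be the infimum in Eq. (8) for a general mixture $\xi$. The ground state formula [12, 13] states that if $\xi$ is an even polynomial with nonnegative coefficients and $\xi(0)=0$, then the expected maximum of the field with covariance $\xi(u\cdot v)$, divided by $\sqrt k$, tends to $\mathcal K(\xi)$.

Our series has radius of convergence one, so we apply this to its truncation $\xi^J$ at $j\le J$. The minimum of two admissible functions is admissible, and hence

$$
\mathcal K(\xi^J)\le\mathcal K(\xi_\nu)\le\mathcal K(\xi^J)+\mathcal K(\xi_\nu-\xi^J).
$$

The last term tends to zero. Indeed, take $\phi=A\sqrt{1-q}$, let $J\to\infty$ using $\xi_\nu''\le4/(1-q^2)$ and dominated convergence, and then let $A\to\infty$. Together with Eq. (11), this gives $\mathbb E\mathcal M_{k,\nu}/\sqrt k\to\kappa(\nu)$. Gaussian concentration gives $\operatorname{Var}\mathcal M_{k,\nu}\le\pi^2/6$, so Eq. (3) implies Eq. (7).

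The arithmetic and geometric mean inequality gives $\kappa(\nu)\ge\int_0^1\sqrt{\xi_\nu''}$, which is the integral in Eq. (9). Equality holds if $\phi=(\xi_\nu'')^{-1/2}$ is admissible. For $\nu\le1/2$ this function is continuous and decreasing, with $\phi(1)=0$. To check concavity, put $s=q^2$ and write $\phi^2=(1-s)/a(s)$, where

$$
a(s)=2(1-\nu)+(1+2\nu)s+\sum_{j\ge2}\frac{2s^j}{j(j+1)}.
$$

With $x=(1-s)a'(s)/a(s)\ge0$, differentiation gives

$$
\frac{(1-s)^2}{\phi}\frac{d^2\phi}{dq^2}=(1+x)(3sx-1)-2s(1-s)^2\frac{a''(s)}{a(s)}. \tag{12}
$$

For $\nu\le1/2$ we have $a'(s)\le2+\frac{2s}{3(1-s)}$, so

$$
3s(1-s)a'(s)\le6s-4s^2\le1+2s\le a(s).
$$

Thus $3sx\le1$. Since $a''>0$, Eq. (12) is negative on $[0,1)$. This proves Eq. (9).

**Appendix B: Nonnormality and the rare event rate.** Given $\epsilon>0$, cover the sphere by finitely many caps on each of which the expected maximum of $G$ is at most $\epsilon$. Gaussian concentration on each cap gives, for $\lambda>0$,

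$$
\tfrac12\xi_\nu(1)\lambda^2\le\log\mathbb Ee^{\lambda\mathcal M_{k,\nu}}\le\tfrac12\xi_\nu(1)\lambda^2+\epsilon\lambda+C_{k,\epsilon}.
$$

A normal variable satisfying these bounds for every $\epsilon$ has mean zero. For $k\ge2$ the field is not constant, so $\mathbb E\mathcal M_{k,\nu}>0$ and the maximum is not normal. For $k=1$ it equals the normal variable $G(1)$.

For Eq. (10), let $m=\infty$ and $0<p<1$. With $D$ as defined below, Eqs. (S1) and (S2) give $e^{pL}\le D^2\int|\Pi_Y|^{2p}d\sigma$. Equation (S6), applied to the multilinear form $H$, gives a lower bound on $\mathbb Ee^{pL}$. Hence

$$
\Gamma(1+p)^{2n}\le\mathbb Ee^{pL}\le D^2\,\Gamma(1+p)^{2n},\qquad\log D=o(n). \tag{13}
$$

The function $\chi(p)=\log\Gamma(1+p)$ is strictly convex, with its minimum at some $p_*\in(0,1)$. Markov's inequality at $p_*$ gives the upper bound in Eq. (10).

For the lower bound, fix $p\in(p_*,1)$ and tilt the law by $e^{pL}$. Equation (13) at neighboring exponents and Markov's inequality show that $L/2n\to\chi'(p)>0$ in probability under the tilted law. Undoing the tilt gives

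$$
\mathbb P(L\ge\log\vartheta_n)\ge\exp\{2n[\chi(p)-p\chi'(p)-o(1)]\}.
$$

Letting $p\downarrow p_*$ finishes the proof.

## Appendices: Supplemental Material

### C. Scope and conventions

This supplement proves Eqs. (5) and (3). Put

$$
N=2n,\qquad\rho=\log(N/k),\qquad\Delta=N^{1/3}k^{2/3}\rho,\qquad D=\binom{N+k-1}{k-1}.
$$

We assume that $k/N$ is below a sufficiently small absolute constant. Then $\log D\le Ck\rho\le C\Delta$. The letter $C$ denotes absolute constants, and norms of polynomials are taken on $(S^{k-1},\sigma)$. For any matrix $Z$, the product $\Pi_Z$ runs over the columns of $Z$. We use three standard tools.

*Norm comparison.* Let $\Omega\subset\mathbb C^k$ be an orbit of $O(k)$ with its invariant probability measure. For a homogeneous polynomial $f$ of degree at most $N$,

$$
\sup_\Omega|f|^p\le D\int_\Omega|f|^p,\qquad0<p\le2. \tag{S1}
$$

Indeed, the homogeneous polynomials of a given degree restrict to an invariant space of dimension at most $D$. Its reproducing kernel is constant on the diagonal and equals the dimension there. This gives the case $p=2$. The general case follows from $\int|f|^2\le\sup|f|^{2-p}\int|f|^p$.

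In particular, $\int u_1^N\,d\sigma=(2n-1)!!/P_{k,n}$ lies in $[1/D,1]$. By Eq. (4),

$$
0\le L-\log\Big|\int\Pi_Y\,d\sigma\Big|^2\le\log D. \tag{S2}
$$

*Gaussian realization of Haar blocks.* For finite $m$, let $X=(x_1,\dots,x_m)$ be a standard complex Gaussian $k\times m$ matrix, and put $\Sigma=XX^*/m$. Then $\Sigma^{-1/2}X$ is independent of $\Sigma$ and has the law of $\sqrt m$ times $k$ rows of a Haar unitary. We take $y_i=\Sigma^{-1/2}x_i$. For $m=\infty$ we set $\Sigma=I$.

Let $\varepsilon=\|\Sigma-I\|+\|\Sigma^{-1}-I\|$. If $m/k$ exceeds a large absolute constant, then

$$
\mathbb E\varepsilon^p\le C(k/m)^{p/2},\qquad1\le p\le4. \tag{S3}
$$

To see this, use the sample covariance bound [14, Theorem 4.6.1]: with probability at least $1-2e^{-s}$,

$$
\|\Sigma-I\|\le C\Big[\sqrt{(k+s)/m}+(k+s)/m\Big].
$$

When $\|\Sigma-I\|\le1/2$ we have $\varepsilon\le3\|\Sigma-I\|$. The complementary event has probability at most $2e^{-m/C}$. Each diagonal entry of $\Sigma^{-1}$ is $m$ divided by a Gamma variable of shape $m-k+1$, so $\mathbb E\|\Sigma^{-1}\|^8\le Ck^8$. By the Cauchy–Schwarz inequality, that event contributes at most $Cm^{-2}$.

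*A crude variance bound.* Let $Z$ consist of $s\le m-k$ columns of $Y$. For finite $m$ its density is proportional to $\det(I-ZZ^*/m)^{m-k-s}$ on $\|Z\|^2<m$ [15]. This density is log concave, as is the Gaussian one.

For a nonzero real polynomial $Q$ of degree at most $d$ under a log concave density, the inequality of Carbery and Wright [16] states that $\mathbb P(|Q|^{1/d}\le\alpha\,\mathbb E|Q|^{1/d})\le C\alpha$. Markov's inequality controls the upper tail. Consequently,

$$
\operatorname{Var}\log|Q(Z)|\le Cd^2. \tag{S4}
$$

### D. The product at nearby complex directions

**Lemma 1.** Let $Z$ consist of any fixed set of columns of $Y$. For deterministic unit vectors $z,z'\in\mathbb C^k$,

$$
\log\mathbb E\left|\frac{\Pi_Z(z')}{\Pi_Z(z)}\right|\le C\rho\,\big(k+N|z-z'|^2\big). \tag{S5}
$$

*Proof.* The case $k=1$ is trivial. Otherwise write $z'=\alpha z+\beta w$, with $w$ a unit vector orthogonal to $z$. Then $|\alpha|\le1$ and $|\beta|\le|z-z'|$. The expectation equals

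$$
J(\alpha,\beta)=\mathbb E\prod_i|\alpha+\beta b_i/a_i|,
$$

with at most $N$ factors. Here $(a,b)$ is a Haar orthonormal pair in $\mathbb C^m$, or a pair of independent Gaussian vectors if $m=\infty$.

The function $J$ depends only on $|\alpha|$ and $|\beta|$. It is nondecreasing in each, because circular means of the modulus of a polynomial increase with the radius. It therefore suffices to bound $J(1,\delta)$ for $\delta^2=|z-z'|^2+k/N$.

In the Gaussian case, $W=|b_i/a_i|^2$ has density $(1+x)^{-2}$, and the phase of $b_i/a_i$ is uniform and independent of $W$. Thus, for $t>0$,

$$
\mathbb E|1+tb_i/a_i|\le\mathbb E\sqrt{1+t^2W}\le1+\mathbb E\min(t^2W,t\sqrt W)\le1+t^2\big[2+\log(1+t^{-2})\big].
$$

Independence gives $J_{\rm Gauss}(1,t)\le e^{C\rho Nt^2}$ whenever $t^2\ge k/N$.

For finite $m$, Gram–Schmidt orthogonalization writes two independent Gaussian vectors as $R_1a$ and $\zeta a+R_2b$. The variables $R_1^2$ and $R_2^2$ are Gamma with shapes $m$ and $m-1$, and $\zeta$ is circular Gaussian. These three variables are independent of each other and of $(a,b)$. Averaging first over the phase of $\zeta$ gives

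$$
J_{\rm Gauss}(1,2\delta)=\mathbb E\prod_i\Big|1+2\delta\zeta+2\delta\frac{R_2b_i}{R_1a_i}\Big|\ge\mathbb EJ\Big(1,2\delta\frac{R_2}{R_1}\Big)\ge\frac12J(1,\delta).
$$

The last step uses $\mathbb P(R_1>2R_2)\le m/[4(m-2)]\le1/2$. ∎

### E. Reserved columns

Let $\psi$ be a nonzero multilinear form on $(\mathbb C^k)^r$, with Hilbert–Schmidt norm $\|\psi\|$. For independent standard Gaussian arguments and $0<p<1$,

$$
\mathbb E\log|\psi|^2\ge\log\|\psi\|^2-\gamma r,\qquad\mathbb E|\psi|^{2p}\ge\Gamma(1+p)^r\|\psi\|^{2p}. \tag{S6}
$$

As in Ref. [9], inserting one argument multiplies the squared norm by a convex combination of standard exponential variables. Concavity of $\log x$ or $x^p$, followed by induction, proves both inequalities.

From now on, let $r$ be the least even integer that is at least $N^{2/3}k^{1/3}\rho$. Then $k\rho\le r\le N/2$, and $r/k$ is large. Split $Y=(Y_1,Y_2)$, where $Y_2$ has $r$ columns.

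**Lemma 2.** Let $\psi$ be a multilinear form on $(\mathbb C^k)^r$ that depends only on $Y_1$, with $\log\|\psi\|$ integrable. Then

$$
\mathbb E\log|\psi(Y_2)|^2\ge\mathbb E\log\|\psi\|^2-\gamma r-C\Delta. \tag{S7}
$$

Moreover,

$$
\mathbb E\log\|\Pi_{Y_2}\|_\infty^2\le-\gamma r+C\Delta. \tag{S8}
$$

*Proof.* For $m=\infty$, Eq. (S7) follows from Eq. (S6).

For finite $m$, split $X=(X_1,X')$, where $X'$ has $m'=m-N+r\ge r$ columns. Put $\Sigma'=X'X'^*/m'$, and let $V$ be the first $r$ columns of $\Sigma'^{-1/2}X'$. Then $Y_2=AV$ with $A=\Sigma^{-1/2}\Sigma'^{1/2}$. Both $Y_1$ and $A$ are functions of $(X_1,\Sigma')$, and $V$ is independent of this pair. Condition on the pair and define

$$
\Phi(B)=\mathbb E_V\log|\psi(BV)|^2.
$$

We claim that for every nonzero $k\times k$ matrix $T$,

$$
\Phi(AT)\le\Phi(A)+2r\log\|T\|. \tag{S9}
$$

By homogeneity, assume $T=U_1\operatorname{diag}(s_a)U_2$ with $U_1,U_2$ unitary and $0\le s_a\le1$. Replace each $s_a$ by an independent point of the unit circle, drawn from harmonic measure seen from $s_a$. The logarithm of the modulus of a polynomial is subharmonic in each variable, so the expectation does not decrease. The new matrix $T$ is unitary, and then $TV$ has the law of $V$. This proves Eq. (S9).

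Let $\Sigma''$ be an independent copy of $\Sigma'$. The matrix $\Sigma''^{1/2}V$ is standard Gaussian. Equations (S6) and (S9), with $T=A^{-1}\Sigma''^{1/2}$, give

$$
\log\|\psi\|^2-\gamma r\le\Phi(A)+r\big(\log\|\Sigma'^{-1}\|+\log\|\Sigma\|+\mathbb E\log\|\Sigma''\|\big).
$$

By Eq. (S3), the last term has expectation at most $Cr\sqrt{k/m'}\le C\sqrt{rk}\le C\Delta$. This proves Eq. (S7).

For Eq. (S8), put $p=\sqrt{k\rho/r}$, so that $p\le1$ and $rp\ge1$. For fixed $u$ and finite $m$, the Dirichlet moment formula gives

$$
\mathbb E|\Pi_{Y_2}(u)|^{2p}=\Gamma(1+p)^r\,\frac{m^{rp}\,\Gamma(m)}{\Gamma(m+rp)}\le\Gamma(1+p)^r.
$$

The inequality is Jensen's inequality for a Gamma variable. For $m=\infty$ the moment equals $\Gamma(1+p)^r$. Now use Eq. (S1), Jensen's inequality, and $\log\Gamma(1+p)\le-\gamma p+p^2$ to obtain

$$
\mathbb E\log\|\Pi_{Y_2}\|_\infty^2\le p^{-1}\log D-\gamma r+rp\le-\gamma r+C\sqrt{rk\rho}.
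$$

Finally, $\sqrt{rk\rho}\le C\Delta$. ∎

### F. Harmonic content and the cancellation bound

For $k=1$, the even function $\Pi_Y$ is constant on the sphere and Eq. (5) is trivial. Assume $k\ge2$. Put $f=\Pi_{Y_1}$ and

$$
\psi(v_1,\dots,v_r)=\int f(u)\prod_{i=1}^ru^{\mathsf T}v_i\;d\sigma(u),
$$

so that $\psi(Y_2)=\int\Pi_Y\,d\sigma$.

**Lemma 3.** The variable $\Xi=\log(\|f\|_2^2/\|\psi\|^2)$ satisfies $\mathbb E\,\Xi\le C\Delta$.

*Proof.* Expand $f=\sum_\ell f_\ell$ in spherical harmonics. Only even degrees occur. The Funk–Hecke formula [17] gives

$$
\|\psi\|^2=\iint f(u)\overline{f(v)}\,(u\cdot v)^r\,d\sigma\,d\sigma=\sum_{\ell\le r}\lambda_\ell\|f_\ell\|_2^2,\qquad\frac{\lambda_{\ell+2}}{\lambda_\ell}=\frac{r-\ell}{r+\ell+k}.
$$

Here $\lambda_0=\int u_1^r\,d\sigma\ge1/D$ by Eq. (S1). For even $\ell\le r/2$ it follows that

$$
\log(1/\lambda_\ell)\le\log D+\frac{\ell(2\ell+k)}r\le\log D+k+\frac{2\ell^2}r. \tag{S10}
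$$

Next we bound the degrees that matter. Put $t=\sqrt{k/N}$, and let $\Omega$ be the orbit of points

$$
z=u\cosh t+\mathrm iv\sinh t,
$$

where $u,v\in\mathbb R^k$ are orthonormal. On $\Omega$ we have $z^{\mathsf T}z=1$ and $z^{\mathsf T}\bar z=\cosh2t$. In particular, $f(z)=\sum_\ell f_\ell(z)$ there, with each $f_\ell$ extended as a harmonic polynomial. Schur orthogonality for $O(k)$ and the addition theorem, continued to complex arguments, give the classical Gutzmer identity

$$
\int_\Omega|f|^2=\sum_\ell\|f_\ell\|_2^2\,Z_\ell(\cosh2t). \tag{S11}
$$

Here $Z_\ell$ is the zonal polynomial of $S^{k-1}$, normalized by $Z_\ell(1)=1$. Laplace's integral [17] reads

$$
Z_\ell(\cosh2t)=\mathbb E(\cosh2t+w_1\sinh2t)^\ell,
$$

with $w$ uniform on $S^{k-2}$. The integrand is positive, $\mathbb P(w_1\ge1/2)\ge e^{-Ck}$, and $\cosh2t+\frac12\sinh2t\ge e^t$. Hence $Z_\ell(\cosh2t)\ge e^{\ell t-Ck}$.

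Let $K=\int_\Omega|f(z)/f(u)|$. We have $|z|^N\le e^{k}$, and $z/|z|$ lies within $Ct$ of $u$. Lemma 1 therefore gives $\mathbb EK\le e^{Ck\rho}$. Two applications of Eq. (S1) give

$$
\sup_\Omega|f|\le D\int_\Omega|f|\le DK\|f\|_\infty\le D^{3/2}K\|f\|_2.
$$

Inserting these bounds in Eq. (S11) yields

$$
R:=\sum_\ell e^{\ell t}\,\frac{\|f_\ell\|_2^2}{\|f\|_2^2}\le e^{Ck}D^3K^2.
$$

Define the random cutoff $\ell_0=t^{-1}\log(2R)$. Degrees at most $\ell_0$ carry at least half of $\|f\|_2^2$, and $\mathbb Ee^{t\ell_0/2}\le e^{Ck\rho}$. Since $tr\ge k\rho(N/k)^{1/6}$, Markov's inequality gives

$$
\mathbb E\ell_0^2\le CNk\rho^2,\qquad\mathbb P(\ell_0>r/2)\le e^{-2k\rho}\le(k/N)^2. \tag{S12}
$$

On the event $\mathcal E=\{\ell_0\le r/2\}$, Eq. (S10) gives $\Xi\le\log(2D)+k+2\ell_0^2/r$. By Eq. (S12) and the choice of $r$,

$$
\mathbb E[\Xi\,\mathbf 1_{\mathcal E}]\le C\Delta.
$$

It remains to treat $\mathcal E^c$. Both $\|f\|_2^2$ and $\|\psi\|^2$ are real polynomials of degree at most $2N$ in the real and imaginary parts of $Y_1$. Neither vanishes identically, as one sees by setting every column equal to $e_1$. Since $Y_1$ has $N-r\le m-k$ columns, Eq. (S4) applies. It shows that both logarithms are square integrable and that $\operatorname{Var}\Xi\le CN^2$. Therefore

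$$
\mathbb P(\mathcal E)\,\mathbb E\,\Xi=\mathbb E[\Xi\,\mathbf 1_{\mathcal E}]+\mathbb E[(\Xi-\mathbb E\,\Xi)\mathbf 1_{\mathcal E^c}]\le C\Delta+CN\cdot\frac kN.
$$

As $\mathbb P(\mathcal E)\ge1/2$, the lemma follows. ∎

Equation (S7), Lemma 3, and Eq. (S1) now give

$$
\mathbb E\log\Big|\int\Pi_Y\,d\sigma\Big|^2\ge\mathbb E\log\|f\|_\infty^2-\gamma r-C\Delta.
$$

On the other hand, $\|\Pi_Y\|_\infty\le\|f\|_\infty\|\Pi_{Y_2}\|_\infty$, so Eq. (S8) gives

$$
\mathbb E\log\|\Pi_Y\|_\infty^2\le\mathbb E\log\|f\|_\infty^2-\gamma r+C\Delta.
$$

Subtracting proves Eq. (5). The logarithm in Eq. (5) is pointwise nonnegative, so Eq. (S2) yields

$$
\boxed{\ \mathbb E\big|L-\log\|\Pi_Y\|_\infty^2\big|\le C\Delta.\ } \tag{S13}
$$

### G. Reduction of finite Haar blocks to independent fields

Put $\theta=(k/N)^{1/3}$, which we may assume is at most $1/8$. For a function $h$ on the sphere, define

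$$
F(h)=\theta^{-1}\log\int e^{\theta h}\,d\sigma.
$$

Consider the independent centered fields

$$
h_i(u)=\mathbf 1_{\{i\le N\}}\big(\log|u^{\mathsf T}x_i|^2+\gamma\big)-\nu\big(|u^{\mathsf T}x_i|^2-1\big),\qquad i\le m.
$$

For $m=\infty$ only the first $N$ are nonzero.

**Lemma 4.** $\ \mathbb E\big|\log\|\Pi_Y\|_\infty^2+\gamma N-F(\sum_ih_i)\big|\le C\Delta$.

*Proof.* For $m=\infty$ this is Eq. (S1), because $\theta^{-1}\log D\le C\Delta$.

For finite $m$, put

$$
A=(\operatorname{Re}\Sigma)^{1/2},\qquad B=\bar\Sigma^{1/2}A^{-1},\qquad\widetilde\Pi(v)=\Pi_Y(Bv).
$$

The matrix $B$ is independent of $Y$, maps real unit vectors to complex unit vectors, and satisfies $\|B-I\|\le2\varepsilon+\varepsilon^2$. By Eq. (S1),

$$
\frac{\|\widetilde\Pi\|_\infty}{\|\Pi_Y\|_\infty}\le D\int\left|\frac{\Pi_Y(Bv)}{\Pi_Y(v)}\right|d\sigma(v),
$$

and the same holds with the two polynomials exchanged. Apply Lemma 1 conditionally on $\Sigma$, together with $\mathbb E\log_+W\le\log(1+\mathbb EW)$ for $W\ge0$. By Eq. (S3) and $m\ge N$,

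$$
\mathbb E\left|\log\frac{\|\widetilde\Pi\|_\infty}{\|\Pi_Y\|_\infty}\right|\le C\rho\big(k+N\,\mathbb E\|B-I\|^2\big)\le Ck\rho. \tag{S14}
$$

For $v=Au/|Au|$ we have

$$
\log|\widetilde\Pi(v)|^2=\sum_{i\le N}\log|u^{\mathsf T}x_i|^2-N\log(u^{\mathsf T}\Sigma u).
$$

Also $N(u^{\mathsf T}\Sigma u-1)=\nu\sum_{i\le m}(|u^{\mathsf T}x_i|^2-1)$. Since $0\le x-1-\log x\le(x-1)(1-1/x)$, it follows that

$$
\Big|\log|\widetilde\Pi(v)|^2+\gamma N-\sum_ih_i(u)\Big|\le N\varepsilon^2.
$$

When $u$ has law $\sigma$, the vector $v$ has density $(\det A)^{-1}|A^{-1}v|^{-k}\ge e^{-k\varepsilon}$. Applying Eq. (S1) to $\widetilde\Pi$ gives

$$
\Big|\log\|\widetilde\Pi\|_\infty^2+\gamma N-F\Big(\sum_ih_i\Big)\Big|\le N\varepsilon^2+\frac{\log D+k\varepsilon}\theta.
$$

The right side has expectation at most $C\Delta$. Together with Eq. (S14), this proves the lemma. ∎

### H. Gaussian replacement

Let $\mathsf L_j$ be the Laguerre polynomials. In $L^2(e^{-x}dx)$,

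$$
\log x+\gamma=-\sum_{j\ge1}\frac{\mathsf L_j(x)}j,\qquad x-1=-\mathsf L_1(x).
$$

The Hille–Hardy formula gives

$$
\mathbb E\,\mathsf L_j(|u^{\mathsf T}x_i|^2)\,\mathsf L_l(|v^{\mathsf T}x_i|^2)=\delta_{jl}\,q^{2j},\qquad q=u\cdot v.
$$

The covariance of $\sum_ih_i$ is therefore

$$
\big[N(1-\nu)^2+N\nu(1-\nu)\big]q^2+N\sum_{j\ge2}\frac{q^{2j}}{j^2}=N\xi_\nu(q).
$$

Let $g_i$ be independent centered Gaussian fields with the same covariances as the $h_i$. Their sum has the law of $\sqrt N\,G$.

Take any function on $\mathbb R$ with Lipschitz constant one, and convolve it with a centered normal density of standard deviation $1/\theta$. The result $\varphi$ differs from the original by at most $1/\theta$ and satisfies $|\varphi^{(j)}|\le C\theta^{j-1}$ for $j=1,2,3$.

Replace the $h_i$ by the $g_i$ one at a time. At step $i$, let $U$ be the sum of the other fields, and let $h$ stand for either $h_i$ or $g_i$. Write $\langle\cdot\rangle_s$ for the average under the probability measure proportional to $e^{\theta(U+sh)}d\sigma$.

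The first two derivatives of $s\mapsto\varphi(F(U+sh))$ at zero are linear and quadratic in $h$. Their expectations are thus the same for both choices of $h$. The $j$th derivative of $F(U+sh)$ is $\theta^{j-1}$ times the $j$th cumulant of $h$ under $\langle\cdot\rangle_s$. Hence, for $0\le s\le1$,

$$
\Big|\frac{d^3}{ds^3}\varphi(F(U+sh))\Big|\le C\theta^2\langle|h|^3\rangle_s\le C\theta^2\langle|h|^3e^{\theta|h|}\rangle_0\,\langle e^{\theta|h|}\rangle_0\le C\theta^2\langle|h|^3e^{2\theta|h|}\rangle_0.
$$

The last two steps use Jensen's inequality and the positive correlation of increasing functions of $|h|$.

The average $\langle\cdot\rangle_0$ is independent of $h$. For fixed $u$, the moment $\mathbb E|h(u)|^3e^{|h(u)|/4}$ is at most $C$ when $i\le N$ and at most $C\nu^3$ when $i>N$. These bounds sum to at most $CN$. Taylor's theorem now gives

$$
\Big|\mathbb E\,\varphi\Big(F\Big(\sum_ih_i\Big)\Big)-\mathbb E\,\varphi\big(F(\sqrt N\,G)\big)\Big|\le CN\theta^2.
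$$

By Kantorovich duality, the Wasserstein distance satisfies

$$
W_1\Big(F\Big(\sum_ih_i\Big),\,F(\sqrt N\,G)\Big)\le C(N\theta^2+1/\theta)\le C\Delta. \tag{S15}
$$

Finally, restrict the integral defining $F(\sqrt N\,G)$ to the cap of radius $\delta=k/N$ around a maximizer of $G$. This cap has measure at least $(\delta/3)^k$. Equation (11) gives

$$
\mathbb E\big|\sqrt N\,\mathcal M_{k,\nu}-F(\sqrt N\,G)\big|\le\frac{Ck\rho}\theta+Ck\sqrt\rho\le C\Delta. \tag{S16}
$$

Combining Eq. (S13), Lemma 4, and Eqs. (S15) and (S16), we obtain

$$
\boxed{\ W_1\big(L+\gamma N,\ \sqrt N\,\mathcal M_{k,\nu}\big)\le C\Delta.\ }
$$

An optimal coupling gives Eq. (3). ∎
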